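# Exact Generalization Gaps from Empirically Reduced Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theoretical rules for choosing a regularization coefficient rest on upper bounds for the generalization gap, and they inherit the slack of those bounds. Reducing the hypothesis space to its empirical near-minimizers tightens the bounds, but leaves open how much slack remains. This paper shows that the reduced space determines the gap. Let $R(\varepsilon)$ be the empirical Rademacher complexity of the hypotheses within $\varepsilon$ of the minimum empirical risk. Up to a factor $1+o(1)$, the quantity $\varepsilon/2+R(\varepsilon)^2/(2\varepsilon)$ is at least the gap of every empirical minimizer. Up to the same factor and an additive $O(\varepsilon)$, it is at most the gap of the worst $\varepsilon$-minimizer. Both statements follow from a Pythagorean identity for $R(\varepsilon)$, which holds with high probability for every bounded loss and every distribution. We assume no smoothness, convexity, margin condition, or bound on the size of the hypothesis space. It suffices that $\varepsilon$ dominate $\sqrt{\log n/n}+d/n$, where $d$ is the empirical entropy of a reduced space.

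## 1 Introduction

A regularized learner trades fit against protection from over-fitting. Given $n$ i.i.d. samples, it solves

$$h_\lambda:=\arg\min_{h\in\mathcal H}\ L(h)+\lambda r(h),\tag{1}$$

where $L$ is the empirical risk and $r$ is a regularizer. The best coefficient $\lambda$ minimizes the true risk $L^*(h_\lambda)$. Since $L(h_\lambda)$ is observed, choosing $\lambda$ amounts to evaluating the *generalization gap* $L^*(h_\lambda)-L(h_\lambda)$.

Maurer and Pontil [14] bound this gap through the covering number of $\mathcal H$. Yabe and Maehara [19] first use such a global bound to discard hypotheses with large empirical risk, and then recompute the bound on the reduced space. Local Rademacher theory [4, 13] continues this kind of reduction down to a width $\varepsilon$ at which the complexity of the reduced space is a fraction of $\varepsilon$.

All of these results are one-sided. A large bound does not tell us that the learner has over-fitted, and a coefficient calibrated to it may be much too large.

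**Our contribution.** We replace the bound by an identity. Let $\mathcal F=\{h: L(h)\le u\}$ be a reduced space, and let $R$ be its empirical Rademacher complexity. Theorem 6 states, with explicit error terms, that

$$R^2\ \approx\ \sup_{h\in\mathcal F}\Big\{\big(L^*(h)-L(h)\big)_+^2-\big(L^*(h)-u\big)_+^2\Big\}.\tag{2}$$

The left side is computed from the sample, while the right side consists of the unknown true risks. For $u=L_{\min}+\varepsilon$, where $L_{\min}$ is the minimum empirical risk, the identity can be inverted. Up to lower-order terms, every empirical minimizer $\hat h$ satisfies

$$L^*(\hat h)\ \le\ L_{\min}+\frac{\varepsilon}{2}+\frac{R^2}{2\varepsilon}\ \le\ \sup_{h\in\mathcal F}L^*(h).$$

Both inequalities have leading constant one. They hold at widths far below the gap itself, where $R\gg\varepsilon$, fixed-point bounds give no information, and $\mathcal F$ may already have lost the true optimum. We use them to select the amount of regularization, and to bound over-fitting by the number of near-minimizers.

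**Related studies.** Exact corrections for the gap are known in structured settings. The criteria of Akaike [1] and Takeuchi [16] treat smooth parametric models. Watanabe [17] treats Bayes estimation in singular analytic models, and Arlot [2] treats resampling penalties for regressograms. Perturbation methods [10, 11, 12] rest on a Gaussian, nearly Gaussian, or otherwise specified noise model. Our formula extends Takeuchi's correction to arbitrary classes of bounded losses (Section 4.1).

For general classes, localized bounds [4, 13, 18] and corrections for the winner's curse [20] do not show that the over-fitting they allow for actually occurs. Bartlett and Mendelson [5] locate the risk of the empirical minimizer sharply, using thin slices of the *true* risk. Their quantities have no data-based version (see the rejoinder in [13]), and Bartlett, Mendelson and Philips [6] proved that sharp estimates cannot be recovered from the observed losses for all classes. We show that, for near-minimizers, this obstruction disappears under a condition that can be checked on the sample. Cross-validation also estimates risk, but it does not relate risk to the geometry of the class. To our knowledge, (2) is the first exact relation of that kind for general classes.

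Our proof borrows the slicing from [5]. Rotating a Gaussian field toward an independent copy is a known way to produce near-maximizers [9], and we use a random split of the sample as a substitute for this rotation. The link between splitting and Takeuchi's correction goes back to Stone [15]. Lemma 14 combines the soft-max Lindeberg method [8] with a self-concordance bound as in [3].

## 2 Preliminary

### 2.1 Risk minimization problem

Let $\ell:\mathcal H\times\mathcal X\to[-1,1]$ be a measurable loss, and let $x_1,\dots,x_n$ be i.i.d. samples from a distribution $\mathcal P$. We take $\mathcal H$ to be countable to avoid measurability questions. Write

$$L^*(h):=\mathrm E\,\ell(h,X),\qquad L(h):=\frac1n\sum_{i=1}^n\ell(h,x_i),\qquad \|\ell_h\|_n^2:=\frac1n\sum_{i=1}^n\ell(h,x_i)^2,$$

and $L_{\min}:=\inf_{h}L(h)$. With independent uniform signs $\sigma_i$, the empirical Rademacher complexity of a nonempty $\mathcal F\subseteq\mathcal H$ is

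$$R(\mathcal F):=\mathrm E_\sigma\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\ell(h,x_i).$$

We fix $\delta\in(0,1)$ and put $t:=\log(12(n+1)^2/\delta)$ and $a_+:=\max\{a,0\}$. The letter $C$ denotes universal constants that may change between occurrences.

### 2.2 Existing study: hypothesis space reduction

The following guarantee concerns variance-based regularization on a reduced space. Here $V^*$ is the variance of the loss at the true minimizer.

**Theorem 1** ([19, Corollary 11]). *Let $\mathcal H\subseteq\mathbf R^D$ be bounded, let $\ell$ take values in $[0,1]$ and have bounded first and second derivatives, and let $L^*$ be locally quadratic around a unique minimizer in the sense of [19]. For all sufficiently large $n$, with probability at least $1-\delta$, the algorithm of [19] has excess risk at most*

$$\sqrt{8V^*\log(cn/\delta)/n}+O\Big(\sqrt{\log n/n^{1+2/D}}\Big).$$

The constant $c$ and the required sample size depend on $D$, because the width of the reduced space is set by a bound over all of $\mathcal H$.

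## 3 Main Results

### 3.1 Terminology

As in [19], starred objects depend on the unknown distribution.

**Definition 2.** The *reduced space of width* $\varepsilon>0$ is $\mathcal F(\varepsilon):=\{h\in\mathcal H: L(h)\le L_{\min}+\varepsilon\}$. We write $R(\varepsilon):=R(\mathcal F(\varepsilon))$. Its *true gap* and *empirical gap* are

$$\Gamma^*(\varepsilon):=\sup_{h\in\mathcal F(\varepsilon)}L^*(h)-L_{\min},\qquad \Gamma(\varepsilon):=\frac\varepsilon2+\frac{R(\varepsilon)^2}{2\varepsilon}.$$

Three empirical parameters, each depending on $\varepsilon$, govern the errors.

- $d$ is the logarithm of the least size of a subset of $\mathcal F(4\varepsilon)$ that covers $\mathcal F(4\varepsilon)$ to within $1/n$ in the distance $\frac1n\sum_i|\ell(g,x_i)-\ell(h,x_i)|$.
- $b$ is the supremum of $|\ell(g,x_i)-\ell(h,x_i)|$ over $g,h\in\mathcal F(4\varepsilon)$ and $i\le n$.
- $s$ is the least number such that $\|\ell_h\|_n\le s\max\{1,(L(h)-L_{\min})/\varepsilon\}$ for all $h\in\mathcal H$.

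We always have $b\le2$ and $s\le1$.

**Definition 3.** A width $\varepsilon$ is *$\eta$-regular* if

$$s\sqrt{\frac tn}+\frac{bd+t}{n}\le\eta^9\varepsilon.\tag{3}$$

### 3.2 Examples of regular widths

The next statement is immediate from $b\le2$ and $s\le1$.

**Proposition 4.** *If $d\le d_n$ for all samples and widths, then every $\varepsilon\ge\eta^{-9}\big(\sqrt{t/n}+(2d_n+t)/n\big)$ is $\eta$-regular.*

For a finite space we may take $d_n=\log|\mathcal H|$. For the 0–1 loss with VC dimension $v$, Sauer's lemma gives $d_n=v\log(n+1)$. For a $c_\ell$-Lipschitz loss on the unit ball of $\mathbf R^D$, a volume argument gives $d_n=D\log(1+2c_\ell n)$. The dimension therefore enters the width at order $d_n/n$, while the gap can be of order $\sqrt{d_n/n}$.

The parameter $s$ lets us also treat gaps below $1/\sqrt n$. A loss with values in $[0,1]$ may be replaced by the excess loss $\ell(h,x)-\ell(h^*,x)$ for a fixed $h^*$. This changes none of $\mathcal F(\varepsilon)$, $R(\varepsilon)$, $b$, $d$, and it shifts all gaps by a common amount. Suppose that the excess loss satisfies a margin-type inequality

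$$\|\ell_h\|_n^2\le C(\gamma+L(h)-L_{\min})^\beta,\qquad \gamma=(d_n/n)^{1/(2-\beta)},\quad 0\le\beta<1 .$$

For $\varepsilon\le\gamma$, the left side of (3) is then $o(\gamma)$ whenever $t\ll d_n\ll n$.

### 3.3 Algorithm for selecting the amount of regularization

Let $r$ be fixed before the sample is seen, and suppose that, after rounding if necessary, it takes the values $\rho_1<\dots<\rho_m$. Every solution of (1), for every $\lambda\ge0$, minimizes $L$ over one of the spaces $\mathcal H^j:=\{h: r(h)\le\rho_j\}$. It therefore suffices to select $j$. A subscript $j$ indicates a quantity computed in $\mathcal H^j$, and $C_1$ is the constant of Corollary 7 below.

> **Algorithm 1.** *Input:* samples and a tolerance $\eta$.
> 1. For each $j$, find an $\eta$-regular width $\varepsilon_j$ and a hypothesis $h_j\in\mathcal F_j(\eta\varepsilon_j)$.
> 2. Calculate $R_j(\varepsilon_j)$ and $Q_j:=L_{\min,j}+(1+C_1\eta)\Gamma_j(\varepsilon_j)$.
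> 3. Output the $h_j$ with the smallest $Q_j$.

**Remark 5.** Each draw of signs in Line 2 requires one optimization over a sublevel set of $L$. Our results concern statistical accuracy, and we do not claim that this optimization is always tractable. A regularizer that must be estimated, such as the variance, can be used if it is estimated on a separate sample.

### 3.4 Theoretical analysis of the generalization gap

For $h\in\mathcal F(\varepsilon)$ and $u:=L_{\min}+\varepsilon$, define

$$T^*(h):=\sqrt{(L^*(h)-L(h))_+^2-(L^*(h)-u)_+^2},\qquad S^*(h):=\sqrt{\varepsilon\big(\varepsilon+(L^*(h)-L(h))_+\big)}.$$

The quantity $S^*$ is the natural scale of $T^*$. We always have $T^*\le\sqrt2\,S^*$, with near equality for a minimizer whose gap is much larger than $\varepsilon$. Our main result is the following.

**Theorem 6.** *There are universal constants $C,\eta_0>0$ such that the following holds for every $\mathcal H$, $\ell$ and $\mathcal P$ with probability at least $1-\delta$. For all $\eta\in(0,\eta_0]$ and all $\eta$-regular widths $\varepsilon$,*

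$$\sup_{h\in\mathcal F(\varepsilon)}\big\{T^*(h)-C\eta S^*(h)\big\}\ \le\ R(\varepsilon)\ \le\ \sup_{h\in\mathcal F(\varepsilon)}\big\{T^*(h)+C\eta S^*(h)\big\}.$$

Geometrically, each over-fitted hypothesis defines a circle with center $L^*(h)$ and leftmost point $L(h)$. The complexity of $\{L\le u\}$ is the greatest height that these circles reach to the left of $u$. A gap can thus be read off as a radius of curvature.

**Corollary 7.** *There is a universal $C_1$ such that, on the event of Theorem 6 and for the same $\eta$ and $\varepsilon$,*

$$\Gamma^*(\eta\varepsilon)\le(1+C_1\eta)\,\Gamma(\varepsilon),\qquad \Gamma(\varepsilon)\le(1+C_1\eta)\max\{\Gamma^*(\varepsilon),\varepsilon\}.$$

*Moreover, $\Gamma^*(\varepsilon)\ge-\varepsilon$.*

The first inequality is a generalization bound. The second says that, when this bound is much larger than $\varepsilon$, some near-minimizer essentially attains it. As a result, Algorithm 1 competes with true risks rather than with bounds on them.

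**Corollary 8.** *For $\eta\le\eta_0$, with probability at least $1-m\delta$, the output $\hat h$ of Algorithm 1 satisfies*

$$L^*(\hat h)\le\min_jQ_j\le\min_{j}\Big\{\sup_{h\in\mathcal F_j(\varepsilon_j)}L^*(h)+2\varepsilon_j+C\eta\max\{\Gamma_j^*(\varepsilon_j),\varepsilon_j\}\Big\}.$$

We next state the asymptotic form, in which the problem may vary with $n$.

**Corollary 9.** *Suppose that $d\le d_n$ always, that $\sup_h(L^*(h)-L(h))=O(\gamma_n)$ with probability tending to one, and that $\sqrt{\log n/n}+d_n/n=o(\gamma_n)$. Then there are deterministic widths $\varepsilon_n=o(\gamma_n)$ such that, with probability tending to one, every empirical minimizer $\hat h$ satisfies*

$$L^*(\hat h)-o(\gamma_n)\ \le\ L_{\min}+\frac{R(\varepsilon_n)^2}{2\varepsilon_n}\ \le\ \sup_{h\in\mathcal F(\varepsilon_n)}L^*(h)+o(\gamma_n).$$

For example, this applies with $\gamma_n=\sqrt{v/n}$ to classification with any class of VC dimension $\log n\ll v\ll n/\log^2n$, under any distribution. If the near-minimizers have the same true risk up to $o(\gamma_n)$, the formula evaluates that risk to the same accuracy.

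Finally, we express the bound on the scale used in variance-based regularization.

**Corollary 10.** *On the event of Theorem 6, let $\varepsilon=\kappa\sqrt{V/n}\le1$ be $\eta$-regular with $\eta\le\eta_0$. Suppose that $\mathcal F(\varepsilon)$ is finite and that $\|\ell_h\|_n^2-L(h)^2\le V$ on it. Then every empirical minimizer $\hat h$ satisfies*

$$L^*(\hat h)\le L(\hat h)+(1+C\eta)\Big(\frac\kappa2+\frac{\log|\mathcal F(\varepsilon)|}{\kappa}\Big)\sqrt{\frac Vn}.$$

Replacing $|\mathcal F(\varepsilon)|$ by $|\mathcal H|$ and minimizing over $\kappa$ gives the familiar scale $\sqrt{2\log|\mathcal H|}$. The corollary needs only the number of near-minimizers at a single width, however the losses depend on one another.

## 4 Examples

### 4.1 Smooth models

The following informal calculation illustrates the formula and is not used in any proof. Let $A$ be the Hessian of $L$ at $\hat h$, and let $J$ be the empirical covariance of the loss gradients there. To second order, $\mathcal F(\varepsilon)$ is the ellipsoid $(h-\hat h)^\top A(h-\hat h)\le2\varepsilon$. When the effective dimension is large, linearizing the losses gives

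$$\frac{R(\varepsilon)^2}{2\varepsilon}\approx\frac{\operatorname{tr}(A^{-1}J)}{n}.$$

This is Takeuchi's correction, and it equals Akaike's $D/n$ when $A=J$. The left side remains meaningful for discrete spaces and discontinuous losses.

### 4.2 Irregular widths

Some condition like (3) is necessary. The following example, in the spirit of [6], shows that the factor $\eta^9$ cannot be relaxed to a large multiple of $\log(1/\varepsilon)$. We have not tried to optimize the exponent $9$.

**Proposition 11.** *There are two hypothesis spaces, with a common loss and distribution, whose sets of loss vectors coincide on every sample. In the first, some empirical minimizer has gap at least $1-1/n$. In the second, every hypothesis has gap at most $1/n$. In both, the left side of (3) is at most $C\varepsilon\log(1/\varepsilon)$ whenever $\sqrt{t/n}\le\varepsilon\le1/8$.*

## A Proofs

### A.1 Auxiliary lemmas

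We use the following standard inequalities.

**Lemma 12** ([7, Chapter 2 and Theorems 3.17, 6.10]).

*(i) Let $f$ take values in $[-1,1]$, let $X_1,\dots,X_k$ be i.i.d., and let $v=k\,\mathrm Ef^2$. Then $|\sum_i(f(X_i)-\mathrm Ef)|\le\sqrt{2vt}+2t/3$ with probability at least $1-2e^{-t}$, and $\sum_if(X_i)^2\ge v-\sqrt{2vt}$ with probability at least $1-e^{-t}$.*

*(ii) Let $Z$ be a convex, $c$-Lipschitz function of independent variables, each confined to an interval of length $K$. Then $\operatorname{Var}Z\le c^2K^2$, and $\Pr(Z>\mathrm EZ+a)\le e^{-a^2/(2c^2K^2)}$ for $a>0$.*

For $z\in\{-1,-1+1/n,\dots,1\}$, define the *slice*

$$\mathcal H_z:=\{h: z\le L^*(h)<z+1/n\}.$$

For a nonempty slice and $I\subseteq\{1,\dots,n\}$, let $g_{z,I}$ be the first element of $\mathcal H_z$, in a fixed enumeration, that minimizes $\sum_{i\notin I}\ell(\cdot,x_i)$ over $\mathcal H_z$ to within $1$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the sample, and put $I(p):=\{i:U_i\le p\}$. We call $U$ *valid* if, for every nonempty slice and every $p\in[0,1]$, the hypothesis $g=g_{z,I(p)}$ satisfies

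$$\Big|\frac1n\sum_{i\in I(p)}\big(z-\ell(g,x_i)\big)\Big|\le\|\ell_g\|_n\sqrt{\frac{2t}n}+\frac{4t}n.\tag{4}$$

**Lemma 13.** *With probability at least $1-\delta$ over the sample, $\Pr_U(U\text{ is valid})>1/2$.*

*Proof.* Fix $z$ and $I$, and condition on $(x_i)_{i\notin I}$, which determines $g=g_{z,I}$. Apply Lemma 12(i) to $\ell(g,\cdot)$ on the samples in $I$. Its second inequality gives $\sqrt v\le\sqrt n\,\|\ell_g\|_n+\sqrt{2t}$. Substituting this into the first, and using $|z-L^*(g)|\le1/n$ and $t\ge1$, gives (4) with probability at least $1-3e^{-t}$.

For fixed $U$ there are at most $n+1$ sets $I(p)$, and there are at most $2n+1$ slices. The joint probability that $U$ is invalid is therefore at most $6(n+1)^2e^{-t}=\delta/2$. Markov's inequality completes the proof. ∎

**Lemma 14.** *Let each of $\zeta,\zeta'\in\mathbf R^n$ have independent coordinates with mean $0$, variance $1$ and absolute value at most $K$. Let $c_1,\dots,c_N\in\mathbf R$, and let $v^1,\dots,v^N\in\mathbf R^n$ satisfy $\|v^j-v^k\|_\infty\le b_0$. Then, for $0<\gamma\le1/2$,*

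$$\mathrm E\max_j\big(c_j+\langle\zeta,v^j\rangle\big)\le\mathrm E\max_j\big(c_j+e^\gamma\langle\zeta',v^j\rangle\big)+\frac{2Kb_0\log N}{\gamma}.$$

*Proof.* The case $b_0=0$ is trivial. Otherwise put $\beta=\gamma/(2Kb_0)$ and

$$F(w)=\beta^{-1}\log\sum_je^{\beta(c_j+\langle w,v^j\rangle)}.$$

Let $f$ be $F$ as a function of $w_i$, with the other coordinates fixed. Then $f''/\beta$ and $f'''/\beta^2$ are the second and third central moments of $v_i^j$ under the Gibbs weights on $j$. Hence $|f'''|\le\beta b_0f''$, and so $e^{-\gamma}f''(0)\le f''\le e^{\gamma}f''(0)$ on $[-2K,2K]$. Since $e^\gamma<2$, Taylor's theorem gives

$$\mathrm Ef(\zeta_i)\le f(0)+\tfrac12e^\gamma f''(0)\le\mathrm Ef(e^\gamma\zeta_i').$$

Replacing the coordinates one at a time yields $\mathrm EF(\zeta)\le\mathrm EF(e^\gamma\zeta')$. Finally, $F$ exceeds the maximum by an amount between $0$ and $\beta^{-1}\log N$. ∎

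### A.2 Proof of Theorem 6

Fix a sample in the event of Lemma 13 and an $\eta$-regular width $\varepsilon$. In this subsection $O(\cdot)$ hides universal constants only, and $\eta_0$ is sufficiently small. By (3),

$$\frac1n,\ \ \frac s{\sqrt n},\ \ \frac{bd}n\ \le\ \eta^9\varepsilon,\qquad\text{and hence}\qquad\sqrt{\frac\varepsilon n}\le\eta^4\varepsilon.$$

Steps 1–4 treat one slice $\mathcal H_z$ that meets $\mathcal F(\varepsilon)$. For $h\in\mathcal H_z$ and $\zeta\in\mathbf R^n$, put

$$y(h):=z-L(h),\qquad W_\zeta(h):=\frac1n\sum_i\zeta_i\big(\ell(h,x_i)-z\big).$$

Let $M:=\sup_{\mathcal H_z}y$ and $y_0:=z-u$. Then $y_0\le M\le y_0+\varepsilon$, and

$$L(h)-L_{\min}=y_0+\varepsilon-y(h)\le\varepsilon+M-y(h).$$

Define

$$\mathcal G_0:=\{h\in\mathcal H_z:y(h)\ge y_0\}=\mathcal H_z\cap\mathcal F(\varepsilon),\qquad \mathcal G_1:=\{h\in\mathcal H_z:y(h)\ge M-3\varepsilon\},$$

so that $\mathcal G_0\subseteq\mathcal G_1\subseteq\mathcal F(4\varepsilon)$. Write $R_0:=R(\mathcal G_0)$ and $R_1:=R(\mathcal G_1)$.

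By (3), (4) and the definition of $s$, for valid $U$ the hypothesis $g=g_{z,I(p)}$ satisfies

$$\Big|\frac1n\sum_{i\in I(p)}\big(z-\ell(g,x_i)\big)\Big|\le4\eta^9\big(\varepsilon+M-y(g)\big).\tag{5}$$

If $M<0$, then (5) with $p=1$ gives $|y(g)|\le4\eta^9(\varepsilon+|y(g)|)$, and so $y(g)\ge-\varepsilon$. In all cases, therefore,

$$M\ge-\varepsilon.\tag{6}$$

The central object is the support function

$$w(\alpha):=\mathrm E_\sigma\sup_{h\in\mathcal G_1}\big\{y(h)\cos\alpha+W_\sigma(h)\sin\alpha\big\},\qquad0\le\alpha\le\pi/2 .$$

It satisfies $w(0)=M$ and $M\cos\alpha\le w(\alpha)\le M_++R_1\sin\alpha$. We will show that $w$ is nearly constant, as for a disc of radius $M$. Call an angle *admissible* if

$$0<\alpha\le\pi/2-\eta\qquad\text{and}\qquad M\sin^2\alpha\le2\varepsilon.$$

Until the end of Step 3 we also assume

$$R_1\sin\alpha\le10\varepsilon.\tag{7}$$

All these conditions pass to smaller positive angles.

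**Step 1: replacing signs by a random split.** For such an $\alpha$, let $I=I(\sin^2\alpha)$. Put $\zeta_i=\cot\alpha$ for $i\in I$ and $\zeta_i=-\tan\alpha$ otherwise. These variables are independent, with mean $0$ and variance $1$. They lie in an interval that contains $0$ and has length $K=1/(\sin\alpha\cos\alpha)\ge2$.

For a nonempty $\mathcal A\subseteq\mathcal G_1$, $a\in[0,1]$ and $a'\in[0,2\sin\alpha]$, let

$$Z(\zeta):=\sup_{h\in\mathcal A}\{a\,y(h)+a'W_\zeta(h)\}.$$

We claim that, with probability at least $9/10$ over $U$,

$$Z(\zeta)=\mathrm E_\sigma Z(\sigma)+O(\eta^4\varepsilon).\tag{8}$$

Note that $a'K\le2/\cos\alpha=O(1/\eta)$. In $W$, replace each loss vector by a nearest one from the cover that defines $d$. For multipliers bounded by $K$, this changes $Z$ by at most $a'K/n=O(\eta^8\varepsilon)$, and it turns $Z$ into a maximum of at most $e^d$ affine functions. Apply Lemma 14 with $\gamma=\eta^4$ and $b_0=a'b/n$. Then apply it again, with $\zeta$ and $\sigma$ exchanged and the vectors scaled by $e^{-\gamma}$. Since $Ka'bd/(n\gamma)=O(\eta^4\varepsilon)$, we obtain

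$$\mathrm EZ(e^{-\gamma}\sigma)-C\eta^4\varepsilon\le\mathrm EZ(\zeta)\le\mathrm EZ(e^{\gamma}\sigma)+C\eta^4\varepsilon.$$

For $c\le c'$, subadditivity of the supremum gives $\mathrm EZ(c'\sigma)\le\mathrm EZ(c\sigma)+(c'-c)a'R_1$, and $a'R_1\le20\varepsilon$ by (7). Thus $\mathrm EZ(\zeta)=\mathrm EZ(\sigma)+O(\eta^4\varepsilon)$.

To bound the fluctuation, write $Z(\zeta)=Z_0(\zeta)-a'z\,\frac1n\sum_i\zeta_i$. The function $Z_0$ is convex and $4a's/\sqrt n$-Lipschitz. By Lemma 12(ii), its standard deviation is $O(\eta^8\varepsilon)$.

For the second term, take any $h\in\mathcal G_0$. Then $|z|\le s+|y(h)|$, and $|y(h)|\le\min\{2,M_++2\varepsilon\}$ by (6). Hence $y(h)^2\sin^2\alpha\le8\varepsilon$, and the second term has standard deviation

$$a'|z|/\sqrt n\le2(s+\sqrt{8\varepsilon})/\sqrt n=O(\eta^4\varepsilon).$$

Chebyshev's inequality proves (8).

**Step 2: the split is a rotation.** Substituting the two values of $\zeta_i$ gives the exact identities

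$$A(h):=y(h)\cos\alpha+W_\zeta(h)\sin\alpha=\frac1{n\cos\alpha}\sum_{i\notin I}\big(z-\ell(h,x_i)\big),$$

$$B(h):=y(h)\sin\alpha-W_\zeta(h)\cos\alpha=\frac1{n\sin\alpha}\sum_{i\in I}\big(z-\ell(h,x_i)\big).$$

Thus $A$ is a training score and $B$ is a validation score.

Let $0\le\alpha'\le\min\{2\alpha,\pi/2\}$, so that $\sin\alpha'\le2\sin\alpha$. Since $1/2+3/10<1$, we can choose a valid $U$ for which (8) holds with each of the three choices

$$(\mathcal A,a,a')=(\mathcal G_1,\cos\alpha,\sin\alpha),\quad(\mathcal G_1,\cos\alpha',\sin\alpha'),\quad(\mathcal G_0,0,\sin\alpha).$$

Let $g=g_{z,I}$. It maximizes $A$ over the entire slice to within $1/(n\cos\alpha)$, so the first choice gives

$$A(g)\ge w(\alpha)-C\eta^4\varepsilon\ge M\cos\alpha-C\eta^4\varepsilon.$$

Since $y=A\cos\alpha+B\sin\alpha$, inequality (5) yields

$$M-y(g)\le M\sin^2\alpha+C\eta^4\varepsilon+4\eta^9\big(\varepsilon+M-y(g)\big).$$

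It follows that $M-y(g)\le3\varepsilon$, that is, $g\in\mathcal G_1$. This is why no complexity assumption is needed outside $\mathcal F(4\varepsilon)$. Using the first choice and (5) once more,

$$A(g)=w(\alpha)+O(\eta^4\varepsilon),\qquad B(g)\sin\alpha=O(\eta^4\varepsilon).$$

We draw two consequences. First,

$$y\cos\alpha'+W_\zeta\sin\alpha'=A\cos(\alpha-\alpha')+B\sin(\alpha-\alpha'),$$

and $|\sin(\alpha-\alpha')|\le\sin\alpha$. Evaluating at $g$ and using the second choice gives

$$w(\alpha')\ge w(\alpha)\cos(\alpha-\alpha')-C\eta^4\varepsilon.\tag{9}$$

Second, $y(g)=w(\alpha)\cos\alpha+O(\eta^4\varepsilon)$. Also $W_\zeta=A\sin\alpha-B\cos\alpha$, so $W_\zeta(g)\sin\alpha=w(\alpha)\sin^2\alpha+O(\eta^4\varepsilon)$. If $y(g)\ge y_0$, then $g\in\mathcal G_0$, and the third choice applies. Hence, for a large enough $C$,

$$w(\alpha)\cos\alpha\ge y_0+C\eta^4\varepsilon\quad\Longrightarrow\quad R_0\sin\alpha\ge w(\alpha)\sin^2\alpha-C\eta^4\varepsilon.\tag{10}$$

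**Step 3: the support function is nearly constant.** Let $k=\lceil\eta^{-2}\rceil$ and $\alpha_j=j\alpha/k$ for $0\le j\le k$. Inequality (9) holds for every pair of consecutive angles, in both orders. For the step from $0$ to $\alpha_1$, it follows directly from $w(\alpha_1)\ge M\cos\alpha_1$. Since $\alpha\le\frac\pi2\sin\alpha$,

$$w(\alpha_j)\big(1-\cos(\alpha/k)\big)\le\frac{(M_++10\varepsilon)\alpha^2}{2k^2}=O(\eta^4\varepsilon).$$

Consecutive values of $w$ therefore differ by $O(\eta^4\varepsilon)$. Summing over the $k$ steps gives

$$w(\alpha)=M+O(\eta^2\varepsilon).\tag{11}$$

We now remove assumption (7). If it failed at an admissible angle, it would hold with equality at a smaller admissible angle $\alpha$. At that angle,

$$w(\alpha)\ge(M-3\varepsilon)\cos\alpha+10\varepsilon\ge M+5\varepsilon,$$

because $M\cos\alpha\ge M-M_+\sin^2\alpha\ge M-2\varepsilon$. This contradicts (11). Thus (10) and (11) hold for every admissible angle.

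**Step 4: the complexity of one slice.** Put

$$T_z:=\sqrt{M_+^2-(y_0)_+^2},\qquad S_z:=\sqrt{\varepsilon(\varepsilon+M_+)},\qquad\omega:=\varepsilon/S_z\le1 .$$

Then $M_+\omega\le S_z$ and $M_+\omega^2\le\varepsilon$. We prove that

$$R_0=T_z+O(\eta S_z).\tag{12}$$

Let $\theta=\arccos(y_0/M)$ if $y_0>0$, and $\theta=\pi/2$ otherwise. Then $T_z=M_+\sin\theta$. From $M\le y_0+\varepsilon$ we get $M\sin^2\theta\le2\varepsilon$. In particular, $\theta\ge\pi/3$ implies $M\le8\varepsilon/3$, and hence $\omega\ge1/2$.

*Upper bound.* Let $\alpha$ be the point of $[\eta\omega,\pi/2-\eta]$ nearest to $\theta$. It is admissible, and $|\alpha-\theta|\le2\eta\omega$. Restricting the supremum in $w$ to $\mathcal G_0$ and using (11),

$$R_0\sin\alpha\le M-y_0\cos\alpha+C\eta^2\varepsilon.$$

If $y_0>0$, then

$$M-y_0\cos\alpha=T_z\sin\alpha+M\big(1-\cos(\alpha-\theta)\big)\le T_z\sin\alpha+2\eta^2\varepsilon.$$

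Dividing by $\sin\alpha\ge\eta\omega/2$ gives $R_0\le T_z+C\eta S_z$. If $y_0\le0$, then $\alpha=\pi/2-\eta$, $M\le\varepsilon$, and $y_0\ge-2\varepsilon$ by (6). In this case $R_0\le M_++C\eta\varepsilon\le T_z+C\eta S_z$.

*Lower bound.* Let $C_2\ge2$ be a large universal constant. If $T_z\le2C_2\eta S_z$, the bound follows from $R_0\ge0$. Otherwise $M>0$, and we take $\alpha=\theta-C_2\eta\omega$. Then

$$M\sin\alpha\ge T_z-C_2\eta S_z\ge C_2\eta S_z,$$

so $\sin\alpha\ge C_2\eta\omega$ and $\alpha>0$. Also $\alpha\le\pi/2-\eta$, since either $\theta<\pi/3$ or $\omega\ge1/2$. Thus $\alpha$ is admissible. Moreover,

$$M\cos\alpha-y_0\ge M(\cos\alpha-\cos\theta)\ge(\theta-\alpha)M\sin\alpha\ge C_2^2\eta^2\varepsilon.$$

By (11), the premise of (10) holds once $C_2$ is large enough. Therefore

$$R_0\ge M\sin\alpha-\frac{C\eta^2\varepsilon}{\sin\alpha}\ge T_z-C\eta S_z .$$

**Step 5: combining the slices.** The Rademacher supremum over $\mathcal F(\varepsilon)$ is the maximum of the suprema over at most $2n+1$ nonempty sets $\mathcal H_z\cap\mathcal F(\varepsilon)$. Each of these is convex and $s/\sqrt n$-Lipschitz in $\sigma$. Lemma 12(ii) and a union bound give

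$$0\le R(\varepsilon)-\max_zR\big(\mathcal H_z\cap\mathcal F(\varepsilon)\big)\le Cs\sqrt{t/n}\le C\eta\varepsilon.$$

For $q\in[u-\varepsilon,u]$, the function $\varphi(l,q)=(l-q)_+^2-(l-u)_+^2$ is $2\varepsilon$-Lipschitz in $l$. We have $T^*(h)^2=\varphi(L^*(h),L(h))$ and $T_z^2=\sup_{h\in\mathcal G_0}\varphi(z,L(h))$. Hence

$$\Big|\sup_{\mathcal G_0}T^*-T_z\Big|\le\sqrt{2\varepsilon/n}=O(\eta\varepsilon).$$

On $\mathcal G_0$, the gap $L^*(h)-L(h)$ lies in $[M-\varepsilon,M+1/n]$. Thus $S^*(h)$ and $S_z$ agree to within a factor $\sqrt2$, and both are at least $\varepsilon$. Combining these facts with (12) proves the theorem. ∎

### A.3 Proofs of Corollaries 7–10

*Proof of Corollary 7.* For $h\in\mathcal F(\varepsilon)$, put $a=L(h)-L_{\min}\in[0,\varepsilon]$ and $c=L^*(h)-L_{\min}$. Then

$$T^*(h)^2=(c-a)_+^2-(c-\varepsilon)_+^2,\qquad S^*(h)^2\le\varepsilon(\varepsilon+c_+).$$

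Since $0\le T^*\le\sqrt2S^*$ and $R(\varepsilon)\ge0$, Theorem 6 gives

$$\sup_h\{T^*(h)^2-C\eta S^*(h)^2\}\le R(\varepsilon)^2\le\sup_h\{T^*(h)^2+C\eta S^*(h)^2\}.$$

Let $\bar c=\max\{\Gamma^*(\varepsilon),\varepsilon\}$. The function $c_+^2-(c-\varepsilon)_+^2$ is nondecreasing, so $T^*(h)^2\le2\varepsilon\bar c-\varepsilon^2$. Also $S^*(h)^2\le2\varepsilon\bar c$. This proves $\Gamma(\varepsilon)\le(1+C\eta)\bar c$.

Next, let $a\le\eta\varepsilon$ and $c>0$. Checking the cases $c\le a$, $a<c\le\varepsilon$ and $c>\varepsilon$ shows that

$$T^*(h)^2\ge(c-a)^2-(c-\varepsilon)^2\ge2(1-\eta)\varepsilon c-\varepsilon^2.$$

Hence $\Gamma(\varepsilon)\ge(1-C\eta)c-C\eta\varepsilon$. Since $\varepsilon\le2\Gamma(\varepsilon)$, we get $c\le(1+C\eta)\Gamma(\varepsilon)$. This is trivial when $c\le0$, so the first inequality follows.

Finally, any slice meeting $\mathcal F(\varepsilon)$ gives $\Gamma^*(\varepsilon)\ge z-L_{\min}\ge M\ge-\varepsilon$ by (6). ∎

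*Proof of Corollary 8.* Apply Corollary 7 to each $\mathcal H^j$ and take a union bound. Its first inequality gives $L^*(h_j)\le Q_j$. Its second gives

$$Q_j\le L_{\min,j}+(1+C\eta)\max\{\Gamma_j^*(\varepsilon_j),\varepsilon_j\}.$$

The maximum is at most $\Gamma_j^*(\varepsilon_j)+2\varepsilon_j$, and $L_{\min,j}+\Gamma_j^*(\varepsilon_j)=\sup_{\mathcal F_j(\varepsilon_j)}L^*$. ∎

*Proof of Corollary 9.* Take $\delta=1/n$, and define

$$\eta_n^{10}=\frac{\sqrt{t/n}+(2d_n+t)/n}{\gamma_n},\qquad\varepsilon_n=\eta_n\gamma_n .$$

Then $\eta_n\to0$, and $\varepsilon_n$ is $\eta_n$-regular by Proposition 4. With probability tending to one,

$$-\varepsilon_n\le\Gamma^*(\varepsilon_n)\le\varepsilon_n+\sup_h\big(L^*(h)-L(h)\big)=O(\gamma_n).$$

Thus $\Gamma(\varepsilon_n)=O(\gamma_n)$, and all error terms in Corollary 7 are $o(\gamma_n)$. ∎

*Proof of Corollary 10.* Write $\ell(h,x_i)=(\ell(h,x_i)-L(h))+L(h)$. By the sub-Gaussian maximal inequality [7, Section 2.5], the first part contributes at most $R':=\sqrt{2V\log|\mathcal F(\varepsilon)|/n}$ to $R(\varepsilon)$. The second contributes at most $\varepsilon/\sqrt n$, since $L$ varies by at most $\varepsilon$ on $\mathcal F(\varepsilon)$. Therefore

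$$\Gamma(\varepsilon)\le\Big(1+\frac2{\sqrt n}\Big)\frac{\varepsilon^2+R'^2}{2\varepsilon}=\Big(1+\frac2{\sqrt n}\Big)\Big(\frac\kappa2+\frac{\log|\mathcal F(\varepsilon)|}\kappa\Big)\sqrt{\frac Vn}.$$

Regularity and $\varepsilon\le1$ give $1/\sqrt n\le\eta$. Now apply Corollary 7. ∎

### A.4 Proof of Proposition 11

Let $\mathcal P$ be uniform on $\{1,\dots,n^2\}$. Hypotheses are subsets $h$ of this set, with $\ell(h,x)=\mathbf 1\{x\in h\}$. The first space contains all subsets, and the second contains those of size at most $n$. Intersecting a subset with the sample does not change its loss vector, so the two spaces have the same loss vectors.

In the first space, the complement of the sample has empirical risk $0$ and true risk at least $1-1/n$. In the second, every true risk is at most $1/n$.

In both spaces $L_{\min}=0$, so the loss vectors of $\mathcal F(4\varepsilon)$ are binary with at most $4\varepsilon n$ ones. Hence $d\le4\varepsilon n\log(e/(4\varepsilon))$. Together with $b,s\le1$ and $\sqrt{t/n}\le\varepsilon\le1/8$, this gives the stated bound on the left side of (3). ∎
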